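# RELAXATION VERSUS POINTWISE PENALIZATION IN OPTIMAL CONTROL OF THE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two approximations of control problems governed by elliptic variational inequalities: relaxation of the Fenchel equality and penalization. We require an error at most $\delta$ on the states, uniformly over a bounded set of controls, and look for the smallest quadratic weight that makes the reduced cost convex. For the relaxation this weight is $O(\delta^{-1})$, for every convex potential. For the obstacle problem for the Laplacian in dimensions two and three, we optimize over all monotone penalty and barrier functions that depend only on the value of the state. Under a local assumption on the admissible controls and a sign condition on the cost, the best order is $\delta^{-2}$ if the error is measured in $H^1_0$, and $\delta^{-1}\log(1/\delta)$ if it is measured in $L^2$. The exponential penalty attains both orders.

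**Key Words:** Optimal Control, Variational Inequalities, Relaxation, Penalization, Weak Convexity.

**AMS Subject Classification:** 49J40, 49M20, 90C26

## 1. Introduction.

A variational inequality is usually approximated before it is controlled. One way is to replace it with a semilinear equation, as in Barbu [3] or Mignot & Puel [12]. Schiela & Wachsmuth [15] give error estimates for such penalizations, and Alphonse & Wachsmuth [1] study the limits of their derivatives. Bergounioux [4] instead writes the inequality as a Fenchel equality and allows a defect $\alpha$ in it. Related relaxations are studied by Hintermüller & Kopacka [10] and Scholtes [16].

The conclusion of [4] expresses an untested doubt about the stability of Yosida approximation and penalization. This suggests a question. *At equal accuracy, must a penalized problem be further from convex than the relaxed one, however well the penalty function is chosen?*

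We measure nonconvexity by the least $\kappa$ such that the reduced cost plus $\frac\kappa2|u|^2$ is convex. For the obstacle problem for $-\Delta$ in dimensions two and three, the best possible orders of $\kappa$ are the following (Theorem 5.1).

| | error $\le\delta$ in $H^1_0$ | error $\le\delta$ in $L^2$ | attained by |
|---|---|---|---|
| all approximations | $\delta^{-1}$ | $\delta^{-1}$ | the relaxation of [4] |
| all equations $-\Delta y=u+f+\gamma(y)$, $\gamma$ nonincreasing | $\delta^{-2}$ | $\delta^{-1}\log(1/\delta)$ | $\gamma(y)=e^{-y/\mu}$ |

The set of controls is bounded throughout. The lower bounds need two assumptions, stated in Section 5: the control can be varied on a small cube in a contact set, and the cost favors raising the state. They need no smoothness or convexity of $\gamma$, which may depend arbitrarily on $\delta$ but not on the space variable.

The order $\delta^{-1}$ is the classical price of smoothing a kink. The regularization of Lasry & Lions [11] attains it for Lipschitz functions, but its evaluation requires nonconvex optimization. The closest result to ours is due to Pfrommer et al. [13]: for finite-dimensional quadratic programs, the logarithmic barrier attains this order when the error is measured along a suitable direction. Chen, Li & So [6] prove weak convexity or concavity of reduced costs for smooth unconstrained lower-level problems, and show that constraints can destroy it. We know of no earlier lower bound larger than $\delta^{-1}$ that holds for all penalty functions.

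Our proof uses states that approach the obstacle on many small balls, of tiny total volume and large total capacity. This scaling is borrowed from the "strange term" of Cioranescu & Murat [8]. Capacitary terms also describe the limits found in [1].

We first treat the relaxation in the abstract setting. We then study the exponential penalty, prove the lower bounds, and give two applications.

## 2. Setting the Problem.

Let $V\subset H\subset V'$ be real Hilbert spaces with dense, compact injections, and let $U$ be a Hilbert space. Let $A\in\mathcal L(V,V')$ satisfy $\langle Av,v\rangle\ge\omega|v|_V^2$ with $\omega>0$. Let $\Phi$ be convex, proper and lower semicontinuous (lsc) on $V$, let $f\in H$, and let $B\in\mathcal L(U,H)$. We write $\|B\|$ for the norm of $B$ in $\mathcal L(U,V')$. The inequality
$$Ay+\partial\Phi(y)\ni Bu+f$$
has a unique solution $S(u)$, and $S$ is Lipschitz [3].

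Let $U_{ad}\subset U$ be nonempty, closed, convex and bounded. Let $g:V\to\mathbb R$ be convex and Lipschitz on bounded sets.

A *scheme* $T$ assigns to each $u\in U_{ad}$ a nonempty set $T(u)\subset V$ of approximate states, with $T(U_{ad})$ bounded. For $\nu>0$ and $u_d\in U$ it defines the problem
$$(\mathcal P_T)\qquad \min_{u\in U_{ad}}\ j_T(u)+\frac\nu2|u-u_d|_U^2,\qquad j_T(u)=\inf_{y\in T(u)}g(y).$$
For $X=V$ or $X=H$ we set
$$e_X(T)=\sup\{\,|y-S(u)|_X : u\in U_{ad},\ y\in T(u)\,\},$$
$$\kappa(T)=\inf\{\,k\ge0 : j_T+\tfrac k2|\cdot|_U^2\text{ is convex on }U_{ad}\,\}\in[0,+\infty].$$

REMARK 2.1. The error $e_H$ is the relevant one for a cost that is Lipschitz on bounded sets of $H$. The error $e_V$ is needed if $g$ involves gradients, or contains an exact penalty $\operatorname{dist}_V(y,K)$ for a convex state constraint $K\subset V$.

The number $\kappa(T)$ is a threshold for stability. The following argument is classical: see Soloviov [17], and Christof & Hafemeyer [7] for related nonuniqueness results in control.

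PROPOSITION 2.1. *Assume that $j_T$ is weakly lsc.*

*i. If $\nu>\kappa(T)$, then $(\mathcal P_T)$ has a unique solution. It is Lipschitz in $u_d$ with constant $\nu/(\nu-\kappa(T))$.*

*ii. If $0<\nu<\kappa(T)$, then $(\mathcal P_T)$ has at least two solutions for some $u_d$.*

*Proof -* Let $\varphi=j_T+\frac\nu2|\cdot|_U^2$ on $U_{ad}$ and $\varphi=+\infty$ elsewhere. We minimize $\varphi-(q,\cdot)_U$ with $q=\nu u_d$, and minimizers exist by weak compactness. In case i, $\varphi$ is strongly convex with modulus $\nu-\kappa(T)$, which gives the result.

For ii, suppose that the minimizer $u(q)$ is unique for every $q$. By weak compactness, $q\mapsto u(q)$ is strongly-weakly continuous. Since
$$(u(q),q'-q)_U\le\varphi^*(q')-\varphi^*(q)\le(u(q'),q'-q)_U,$$
the function $\varphi^*$ has the Gâteaux derivative $u(q)$. Hence $q\in\partial\varphi^{**}(u)$ implies $u=u(q)$ and $\varphi(u)=\varphi^{**}(u)$.

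Any $u\in\operatorname{dom}\varphi^{**}$ is the limit of the points $u_\varepsilon=(I+\varepsilon\partial\varphi^{**})^{-1}u$, and $\varphi(u_\varepsilon)=\varphi^{**}(u_\varepsilon)\le\varphi^{**}(u)$. As $\varphi$ is lsc, we get $\varphi=\varphi^{**}$. So $\varphi$ is convex and $\nu\ge\kappa(T)$. ■

## 3. The Relaxed Problem.

For $y\in V$ and $u\in U$ we set
$$z=Bu+f-Ay,\qquad G(y,u)=\Phi(y)+\Phi^*(z)-\langle z,y\rangle\ge0.$$
The relaxation of [4] is the scheme
$$S_\alpha(u)=\{\,y\in V : G(y,u)\le\alpha,\ |z|_H\le R\,\},\qquad\alpha>0.$$
We assume that $|Bu+f-AS(u)|_H\le R$ on $U_{ad}$. We also allow $R=+\infty$, which means that the condition on $z$ is dropped.

THEOREM 3.1. *Let $L$ be a Lipschitz constant of $g$ on a ball of $V$ containing $S_\alpha(U_{ad})$. Then $j_{S_\alpha}$ is weakly lsc and*
$$e_V(S_\alpha)\le\sqrt{\alpha/\omega},\qquad\kappa(S_\alpha)\le\frac{L\|B\|^2}{4\omega^{3/2}\sqrt\alpha}.\tag{3.1}$$

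*Proof -* We have
$$G(y,u)=\Phi(y)+\Phi^*(Bu+f-Ay)+\langle Ay,y\rangle-\langle Bu+f,y\rangle.\tag{3.2}$$
Thus $G(\cdot,u)-\omega|\cdot|_V^2$ is convex. Moreover $G(S(u),u)=0$.

Let $u\in U_{ad}$, and let $y$ satisfy the condition on $z$ and $G=G(y,u)<+\infty$. Set $d=\sqrt\omega\,|y-S(u)|_V$ and $y_\theta=(1-\theta)y+\theta S(u)$. For $0\le\theta\le1$,
$$0\le G(y_\theta,u)\le(1-\theta)(G-\theta d^2)=(\sqrt G-\theta d)^2-\theta(\sqrt G-d)^2.$$
Letting $\theta\to1$ gives $d^2\le G$, which proves the first estimate.

If $G>\alpha$, we take $\theta=\min\{1,(\sqrt G-\sqrt\alpha)/d\}$, so that $y_\theta\in S_\alpha(u)$. This refinement of Robinson's Slater-point argument [14] yields
$$\operatorname{dist}_V(y,S_\alpha(u))\le\frac{(\sqrt G-\sqrt\alpha)_+}{\sqrt\omega}\le\frac{(G-\alpha)_+}{2\sqrt{\omega\alpha}}.\tag{3.3}$$

Now let $y^i\in S_\alpha(u^i)$ for $i=0,1$. Let $(y^t,u^t,z^t)$ be the convex combination of the two triples with weights $1-t$ and $t$. Then $z^t$ satisfies the condition on $z$, and the convexity of $\Phi$ and $\Phi^*$ gives
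$$G(y^t,u^t)\le\alpha+t(1-t)\langle z^1-z^0,y^1-y^0\rangle.$$
Furthermore
$$\langle z^1-z^0,y^1-y^0\rangle\le\|B\|\,|u^1-u^0|_U|y^1-y^0|_V-\omega|y^1-y^0|_V^2\le\frac{\|B\|^2}{4\omega}|u^1-u^0|_U^2.$$
With (3.3) we obtain
$$j_{S_\alpha}(u^t)\le(1-t)g(y^0)+tg(y^1)+t(1-t)\frac{L\|B\|^2}{8\omega^{3/2}\sqrt\alpha}|u^1-u^0|_U^2.$$
Taking the infimum over $y^0$ and $y^1$ proves the second estimate.

Finally, $B$ is compact from $U$ to $V'$. By (3.2), the bounded graph of $S_\alpha$ is weakly sequentially closed. Hence $j_{S_\alpha}$ is weakly lsc. ■

REMARK 3.1. Evaluating $j_{S_\alpha}(u)$ is a convex problem. Both constants in (3.1) are optimal. Indeed, take $V=H=U=\mathbb R$, $A=B=1$, $f=0$, $R=+\infty$, $U_{ad}=[-1,1]$ and $g(y)=-y$, and let $\Phi$ be the indicator function of $\mathbb R^+$. Then $j_{S_\alpha}(u)=-\frac12(u+\sqrt{u^2+4\alpha})$, and both bounds are attained at $u=0$.

## 4. Penalization of the Obstacle Problem.

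From now on $\Omega\subset\mathbb R^n$ is a bounded smooth domain with $n\in\{2,3\}$. We take $V=H^1_0(\Omega)$, $H=U=L^2(\Omega)$, $A=-\Delta$ and $B=I$, and $\Phi$ is the indicator function of $\{y\ge0\}$. We write $\|\cdot\|$ for the $L^2$-norm and set $|y|_V=\|\nabla y\|$.

It is classical [3] that $y=S(u)$ belongs to $H^2(\Omega)$ and is characterized by
$$-\Delta y=u+f+\xi,\qquad y\ge0,\quad\xi\ge0,\quad y\xi=0.$$
Since $\Delta y=0$ a.e. on $\{y=0\}$, we have
$$-\Delta S(u)=(u+f)1_{\{S(u)>0\}}.\tag{4.1}$$
In particular, any $R\ge\sup_{U_{ad}}\|u+f\|$ is allowed in Section 3.

### 4.1. Pointwise schemes.

Let $\gamma:\mathbb R\to[-\infty,+\infty]$ be nonincreasing. We call $y\in V\cap H^2_{loc}(\Omega)$ a *$\gamma$-state* for $u$ if its *reaction* $\xi=-\Delta y-u-f$ satisfies
$$\gamma(y+0)\le\xi\le\gamma(y-0)\quad\text{a.e. in }\Omega.$$
For every real $s$ we then have
$$\xi\le\gamma(s)\ \text{ on }\{y>s\},\qquad\xi\ge\gamma(s)\ \text{ on }\{y<s\}.\tag{4.2}$$

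We shall use the following theorem of Brezis & Browder [5]: if $\zeta\in V'\cap L^1_{loc}$, $\varphi\in V$ and $\zeta\varphi\ge0$ a.e., then $\zeta\varphi\in L^1$ and $\langle\zeta,\varphi\rangle=\int\zeta\varphi$.

LEMMA 4.1. *Let $y,y'$ be $\gamma$-states for $u$ and $u+v$, with reactions $\xi,\xi'$. Set $w=y'-y$ and $\zeta=\xi-\xi'$. Then*
$$-\Delta w+\zeta=v,\qquad\zeta w\ge0,\qquad|w|_V^2+\int\zeta w=\int vw.\tag{4.3}$$
*If $v\ge0$, then $0\le w\le A^{-1}v$.*

*Proof -* The first two relations follow from the definitions. The Brezis–Browder theorem allows us to test the equation with $w$. When $v\ge0$, it also allows the test functions $\min(w,0)$ and $(w-A^{-1}v)_+$, which shows that both vanish. ■

Thus $\gamma$-states are unique. If every $u\in U_{ad}$ has one, we denote it by $T_\gamma(u)$ and call $T_\gamma$ a *pointwise scheme*. By (4.3), $T_\gamma$ is Lipschitz from the norm of $V'$ to that of $V$, so $j_{T_\gamma}$ is weakly continuous.

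EXAMPLE 4.1. The class contains the Yosida approximation $\gamma(s)=\max(0,-s/\mu)$, its constant shifts and its monotone smoothings. It contains the logarithmic barrier (see Section 6). It also contains $S$ itself, with $\gamma(s)=+\infty$ for $s<0$ and $\gamma(s)=0$ for $s\ge0$.

### 4.2. The exponential penalty.

THEOREM 4.1. *Let $\gamma(s)=e^{-s/\mu}$ with $0<\mu\le1/e$. There is $C$ independent of $\mu$ such that*
$$e_V(T_\gamma)\le C\sqrt\mu,\qquad e_H(T_\gamma)\le C\mu\log(1/\mu),\qquad\kappa(T_\gamma)\le C/\mu.$$

*Proof -* This monotone equation has a solution $y\in H^2(\Omega)\cap V$ for each $u\in L^2$; see [3]. Testing with $\xi-1\in V$ gives $\int(u+f+\xi)(\xi-1)\le0$. Hence, uniformly in $\mu$ and $u\in U_{ad}$, $\xi$ is bounded in $L^2$ and $y$ is bounded in $H^2\subset C^{1/2}(\bar\Omega)$.

• Let $y_o=S(u)$, with reaction $\xi_o$. Then
$$|y-y_o|_V^2=\int(\xi-\xi_o)(y-y_o)\le\int(\xi-\xi_o)y.$$
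Where $y\ge0$, the last integrand is at most $ye^{-y/\mu}\le\mu$. Where $y<0$, it is at most $\mu\xi_o\log\xi\le\mu\xi_o\xi$. This proves the first estimate.

• Let $m=-\min y\ge0$. If $m>\mu$, the Hölder bound gives $y\le\mu-m$ on a ball of radius $c\mu^2$ contained in $\Omega$. Thus $\mu^{2n}e^{2(m-\mu)/\mu}\le C$. In all cases $m\le C\mu\log(1/\mu)$.

We have $\xi_o=0$ where $y_o>y+m$, and $\xi\le\mu$ where $y\ge\mu\log(1/\mu)$. We test the equation for $y-y_o$ with $(y_o-y-m)_+$ and with $(y-y_o-\mu\log(1/\mu)-\mu A^{-1}1)_+$. This gives
$$-m\le y-y_o\le\mu\log(1/\mu)+\mu A^{-1}1,$$
and the second estimate follows.

• By the inverse function theorem, $T_\gamma$ is smooth from $L^2$ to $H^2\cap V$. With $k=\xi/\mu$, its first two derivatives in a direction $v$ satisfy
$$-\Delta\dot y+k\dot y=v,\qquad-\Delta\ddot y+k\ddot y=\mu^{-1}k\dot y^2.$$
The first equation gives $|\dot y|\le A^{-1}|v|\le C\|v\|$ and $\int k\dot y^2\le C\|v\|^2$. Testing the second with $\ddot y$ and using Young's inequality, we get
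$$|\ddot y|_V^2\le\frac1{4\mu^2}\int k\dot y^4\le\frac C{\mu^2}\|v\|^4.$$
Since $g$ is convex and Lipschitz on bounded sets, $\kappa(T_\gamma)\le C/\mu$. ■

The last step rests on $|\gamma''|\le|\gamma'|/\mu$, which is the generalized self-concordance property used by Bach [2].

## 5. Lower Bounds.

We set $p=2$ if $n=2$ and $p=\infty$ if $n=3$, and make two assumptions.

$(H_1)$ *There are $\bar u\in U_{ad}$, an open cube $Q_0\Subset\Omega$ and $a>0$ such that $\bar y=S(\bar u)$ and $\bar u+f$ vanish on $Q_0$. Moreover $\bar u+v\in U_{ad}$ whenever $v=0$ outside $Q_0$ and $\|v\|_{L^p}\le a$.*

$(H_2)$ *The cost $g$ is convex on $H$ with a Lipschitz gradient. Moreover $g'(\bar y)\le-c_g1_{Q_0}$ a.e. in $\Omega$, for some $c_g>0$.*

REMARK 5.1. Assumption $(H_1)$ holds as soon as $U_{ad}$ has an $L^2$-interior point whose state vanishes on a nonempty open set. One replaces this control by $-f$ on a small cube in that set, which does not change the state. For $n=3$, it also holds if $U_{ad}$ contains a box $\{|u+f|\le a\}$.

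Some sign condition on $g$ is necessary. Indeed $S$ is pointwise convex, so $\kappa(S)=0$ when $g$ is nondecreasing.

Let $Q_i$ be the cube concentric with $Q_0$ and $2^i$ times smaller, and let $Q=Q_3$. For $0\le i\le3$ we fix $\theta_i\in C_c^\infty(Q_i)$ with $0\le\theta_i\le1$ and $\theta_i=1$ on $Q_{i+1}$.

All constants below, and the meaning of "$\delta$ small", depend only on these data. They never depend on $\gamma$ or $\delta$.

We record one estimate. Let $t>0$ and $D\ge0$, and let $w\in V$ satisfy $w\ge0$ in $\Omega$ and $-\Delta w\ge t-D$ in $Q$. Testing with $\theta_3$ gives $\int_Qw\ge ct-C\int_QD$. By $(H_2)$ there is then a constant $c_0>0$ such that, for every $y\in H$,
$$g(y+w)-g(y)\le-c_0t+C\int_QD+C\big(\|y-\bar y\|+\|w\|\big)\|w\|.\tag{5.1}$$

In Subsections 5.1 and 5.2, $\delta$ is small and $T=T_\gamma$ is a pointwise scheme with $e_H(T)\le\delta$ or $e_V(T)\le\delta$. In both cases $e_H(T)\le C\delta$.

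### 5.1. Estimates of the penalty function.

LEMMA 5.1. *There are constants $b,C_1>0$ such that*
$$\gamma(-C_1\delta)\ge b,\qquad|\gamma(s)|\le C_1\delta\quad\text{for }C_1\delta\le s\le b.\tag{5.2}$$

*Proof -* Fix a small $k_0>0$. For $0\le k\le k_0$, the controls $\bar u-k1_{Q_0}$ and $\bar u-k\Delta\theta_0$ are admissible. The reaction of $\bar y$ vanishes on $Q_0$, so their exact states are $\bar y$ and $\bar y+k\theta_0$. Hence, for each pair
$$(k,m)\in\{(0,k_0),\ (0,0),\ (k_0,0)\},$$
some admissible $u$ satisfies $S(u)=k$ and $u+f=-m$ on $Q_1$.

Let $y=T(u)$. Then $\|y-k\|_{L^2(Q_1)}\le C\delta$, so $|y-k|<C_0\delta$ on at least half of $Q_2$ for a suitable $C_0$. Set $s=k-C_0\delta$ and suppose that $\gamma(s)<m$. Kato's inequality and (4.2) give
$$-\Delta(y-s)_+\le(\gamma(s)-m)1_{\{y>s\}}\quad\text{in }Q_1.$$
Testing with $\theta_1$, we get
$$\tfrac12|Q_2|\,(m-\gamma(s))\le\int(y-s)_+\Delta\theta_1\le C\delta.$$
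Thus $\gamma(k-C_0\delta)\ge m-C\delta$ in all cases. The same argument with $(k+C_0\delta-y)_+$ gives $\gamma(k+C_0\delta)\le m+C\delta$. The three pairs and the monotonicity of $\gamma$ yield (5.2) with $b=k_0/2$. ■

Next we show that the penalized state can be prescribed on $Q$.

LEMMA 5.2. *There is a constant $b_1\in(0,b)$ with the following property. Let $Y$ be smooth, with $\|Y\|_{W^{2,p}(Q_2)}\le b_1$ and $|\gamma(Y)|\le b_1$ on $Q_2$. Then there is a control $u$, equal to $\bar u$ outside $Q_0$, such that*
$$\|u-\bar u\|_{L^p}\le a/2,\qquad\|T(u)-\bar y\|\le C\big(\|Y\|_{L^2(Q_2)}+\sqrt\delta\big),$$
*and such that on $Q$ the state $T(u)$ equals $Y$ and its reaction equals $\gamma(Y)$.*

*Proof -* Set $k=\sqrt\delta$, $\hat u=\bar u-k\Delta\theta_0$ and $\hat y=T(\hat u)$, with reaction $\hat\xi$. In $Q_1$ we have $-\Delta\hat y=\hat\xi$. Kato's inequality, (4.2) and (5.2) give
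$$-\Delta|\hat y-k|\le|\gamma(k)|\le C_1\delta\quad\text{in }Q_1.$$
Also $\|\hat y-k\|_{L^2(Q_1)}\le C\delta$. By the mean value inequality, $|\hat y-k|\le C\delta$ on a fixed neighborhood of $\overline{Q_2}$. There $C_1\delta<\hat y<b$, so $|\hat\xi|$ and $|\gamma(\hat y)|$ are at most $C_1\delta$. The interior gradient estimate then gives
$$|\hat y|+|\nabla\hat y|+|\Delta\hat y|\le C\sqrt\delta\quad\text{on }Q_2.$$

Define $y=\theta_2Y+(1-\theta_2)\hat y$. Let $\xi=\gamma(y)$ on $Q_2$ and $\xi=\hat\xi$ elsewhere, and set $u=-\Delta y-\xi-f$. On $Q_2$ the value of $y$ lies between those of $Y$ and $\hat y$, so $|\xi|\le b_1+C_1\delta$ there.

Thus $y$ is a $\gamma$-state for $u$. We have $u=\hat u$ outside $Q_2$, and $\|u-\bar u\|_{L^p}\le C(b_1+\sqrt\delta)\le a/2$ if $b_1$ is small. The estimate of the state follows from $y-\bar y=\theta_2Y+(1-\theta_2)(\hat y-\bar y)$. ■

Accuracy in $V$ forces $\gamma$ to drop on the much shorter scale $\delta^2$.

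LEMMA 5.3. *Assume $e_V(T)\le\delta$. There is a constant $b_2\in(0,b_1]$ such that, if $|s|\le2C_1\delta$ and $\gamma(s)\le b_2$, then*
$$\gamma(s+\sigma)\le C\big(\delta^2/\sigma+\delta\big)\qquad\forall\sigma>0.$$

*Proof -* For $\sigma\ge3C_1\delta$ this follows from (5.2). Let $\sigma<3C_1\delta$, and suppose that $m=\gamma(s+\sigma)>0$. Set
$$\lambda=\sqrt{2m/\sigma},\qquad Y=s+\frac\sigma2(1-\cos\lambda x_1).$$
Then $m\le\gamma(Y)\le b_2$ and $\|Y\|_{W^{2,\infty}}\le C(b_2+\delta)$, so Lemma 5.2 applies if $b_2$ is small. The resulting control satisfies
$$u+f=-m\cos\lambda x_1-\gamma(Y)\le0\quad\text{on }Q.$$
By (4.1), $S(u)$ is subharmonic in $Q$. We test with $\varphi=\theta_3(1-\cos\lambda x_1)\ge0$ and use $\|\nabla(S(u)-Y)\|_{L^2(Q)}\le\delta$:
$$0\le\int\varphi\,\Delta S(u)\le m\int\theta_3(\cos\lambda x_1-\cos^2\lambda x_1)+C(1+\lambda)\delta.$$
By the Riemann–Lebesgue lemma, the last integral is at most $-\frac14\int\theta_3$ for $\lambda\ge\lambda_0$, where $\lambda_0\ge1$ depends only on $\theta_3$.

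If $\lambda\ge\lambda_0$, we get $m\le C\lambda\delta$, that is, $m\le C\delta^2/\sigma$. Otherwise $m\le\lambda_0^2\sigma/2\le C\delta$. ■

### 5.2. Contact on many small balls.

LEMMA 5.4. *Let $0<\varepsilon<1$. There is $C_\varepsilon$ such that, for all small $\rho>0$, one can find sets $E\subset E'\subset Q$ and a smooth function $\psi\ge0$ on $\mathbb R^n$ satisfying*
$$|E|=\rho|Q|,\qquad|E'|\le8|E|,\qquad\psi=0\text{ on }E,\qquad\|\psi\|_{W^{2,p}(Q_2)}+\|\psi\|_{L^\infty}\le\varepsilon,$$
$$\Big|\int_Qw-\frac1\rho\int_Ew\Big|\le\varepsilon\|\nabla w\|_{L^2(Q)}\qquad\forall w\in H^1(Q),\tag{5.3}$$
$$\psi\ge\rho/C_\varepsilon\ \text{ on }Q\setminus E',\qquad\int_{Q\setminus E'}\psi^{-2}\le C_\varepsilon/\rho.\tag{5.4}$$

*Proof -* Tile $\mathbb R^n$ by cubic cells of side $h$ so that $Q$ is a union of cells. Define $r$ by $|B_r|=\rho h^n$. Let $E$ and $E'$ be the unions of the balls of radii $r$ and $2r$ concentric with the cells of $Q$. For small $\rho$ we have $2r<h/8$. Set $\ell=\rho^{-1/3}$ if $n=3$, and $\ell=\log(1/\rho)$ if $n=2$.

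Let $P$ be a cell, with the origin at its center, and let subscripts denote mean values. By [9, Lemma 7.16],
$$|w(x')-w_P|\le C\int_P|\nabla w(x)|\,|x-x'|^{1-n}dx.$$
Averaging over $x'\in B_r$ gives
$$|w_{B_r}-w_P|\le C\int_P|\nabla w|\,(r+|x|)^{1-n}dx\le C(\ell h^{2-n})^{1/2}\|\nabla w\|_{L^2(P)}.$$
We multiply by $h^n$ and sum over the cells. This bounds the left side of (5.3) by $Ch\sqrt\ell\,\|\nabla w\|_{L^2(Q)}$. So (5.3) holds with some $h\asymp\ell^{-1/2}$. Here and in the rest of this proof, constants may depend on $\varepsilon$.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Set
$$\Pi(x)=|x|^2\quad(n=3),\qquad\Pi(x)=hr\log(|x|/r)\quad(n=2),$$
and let $\Pi_*$ be the value of $\Pi$ at $|x|=h/4$. In each cell define
$$\psi=\chi(|x|/r)\,\Pi\quad\text{for }|x|\le h/8,\qquad\psi=\Pi+\chi(8|x|/h)(\Pi_*-\Pi)\quad\text{for }|x|\ge h/8.$$
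This gives a smooth periodic function, with $\psi\ge\min(\Pi,\Pi_*)$ for $|x|\ge2r$. Both $\psi$ and $\nabla\psi$ are bounded independently of $\rho$.

• If $n=3$, then $h\asymp\rho^{1/6}$, $r\asymp\rho^{1/2}$ and $|D^2\psi|\le C$. Outside $E'$ we have $\psi\ge c|x|^2\ge c\rho$. Therefore $\int_{Q\setminus E'}\psi^{-2}\le Ch^{-3}r^{-1}\le C/\rho$.

• If $n=2$, then $hr\asymp\sqrt\rho/\ell$. Since $|D^2\psi|\le Chr|x|^{-2}1_{\{|x|\ge r\}}$, we have $\|D^2\psi\|_{L^2(Q_2)}\le C$. Outside $E'$ we have $\psi\ge c\sqrt\rho/\ell\ge c\rho$. Where $|x|\ge\sqrt{rh}$ we even have $\psi\ge c\sqrt\rho$, and the rest of $Q$ has measure at most $C\sqrt\rho$. Therefore $\int_{Q\setminus E'}\psi^{-2}\le C(1+\ell^2\sqrt\rho)/\rho\le C/\rho$.

It remains to multiply $\psi$ by a small constant depending on $\varepsilon$. ■

The next result turns a drop of $\gamma$ into a sharp bend of the reduced cost.

PROPOSITION 5.1. *There are constants $\varepsilon,\rho_0,c>0$ with the following property. Let $0<\rho\le\rho_0$, and let $E,E',\psi$ be given by Lemma 5.4. Suppose that $|s|\le2C_1\delta$, $C_1\delta\le d\le b_1$, $0<\eta\le\varepsilon^2\rho d$, and*
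$$\gamma(s)\le d,\qquad\gamma(s-\eta)\ge2d,\qquad I:=\int_{Q\setminus E'}\frac{\gamma(s+\psi)+C_1\delta}{\psi}\le\varepsilon.$$
*Then $\kappa(T)\ge c/(\rho d)$.*

*Proof -* Let $\varepsilon\le\min(1,b_1)/4$, to be fixed at the end. The constants $C$ below do not depend on $\varepsilon$, while $\rho_0$ and $\delta$ are small in terms of $\varepsilon$. Set
$$t=\rho d/\varepsilon,\qquad\tau=\varepsilon\rho d,\qquad C_2=1+\|A^{-1}1\|_{L^\infty}.$$

• *Choice of the state.* For $\lambda\in[1,2]$ let
$$Y_\lambda=s+\lambda\psi,\qquad D_\lambda=\gamma(Y_\lambda)-\gamma(Y_\lambda+C_2t)\ge0.$$
All these arguments of $\gamma$ lie in $[s,b]$, where $-C_1\delta\le\gamma\le d$. So $D_\lambda\le2d$. On $Q\setminus E'$ we also have
$$\int_1^2D_\lambda\,d\lambda=\frac1\psi\left(\int_{s+\psi}^{s+\psi+C_2t}\gamma-\int_{s+2\psi}^{s+2\psi+C_2t}\gamma\right)\le C_2t\,\frac{\gamma(s+\psi)+C_1\delta}\psi.$$
Hence some $\lambda$ satisfies
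$$\int_QD_\lambda\le2d|E'|+C_2tI\le C\varepsilon t.$$
Lemma 5.2 applies to this $Y_\lambda$. It gives a control $u$ whose state $y=T(u)$ equals $Y_\lambda$ on $Q$, with $\|y-\bar y\|\le C\varepsilon$. The controls $u+t1_Q$ and $u-\tau1_Q$ are admissible.

• *Raising the control.* Let $w=T(u+t1_Q)-y$. By Lemma 4.1, $0\le w<C_2t$. On $Q$ the new reaction is therefore at least $\gamma(Y_\lambda+C_2t)$, so $-\Delta w\ge t-D_\lambda$ there. Now (5.1) gives
$$\frac{j_T(u+t1_Q)-j_T(u)}t\le-c_0+C\varepsilon.\tag{5.5}$$

• *Lowering the control.* Let $w=y-T(u-\tau1_Q)\ge0$, with $\zeta$ as in Lemma 4.1. Then
$$|w|_V^2+\int\zeta w=\tau\int_Qw,\tag{5.6}$$
so $|w|_V\le C\tau$ and $\int\zeta w\le C\tau^2$.

On $E$ we have $y=s$, with reaction $\gamma(s)\le d$. On $E\cap\{w>\eta\}$ the lowered state is below $s-\eta$, so its reaction is at least $2d$, and $\zeta\ge d$. Therefore
$$\int_Ew\le\eta|E|+C\tau^2/d.$$
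Since $\eta\le\varepsilon\tau$, inequality (5.3) yields
$$\int_Qw\le\eta|Q|+\frac{C\tau^2}{\rho d}+C\varepsilon\tau\le C\varepsilon\tau.$$
Returning to (5.6), we get $|w|_V\le C\sqrt\varepsilon\,\tau$. Consequently
$$\frac{j_T(u)-j_T(u-\tau1_Q)}\tau\ge-C\sqrt\varepsilon.\tag{5.7}$$

We fix $\varepsilon$ so small that the slope in (5.7) exceeds the slope in (5.5) by at least $c_0/2$. If $j_T+\frac k2\|\cdot\|^2$ is convex, this excess is at most $\frac k2|Q|(t+\tau)\le k|Q|t$. Thus $k\ge c_0\varepsilon/(2|Q|\rho d)$. ■

### 5.3. The optimal orders.

For $X=V$ or $X=H$, let $K_X(\delta)$ be the infimum of $\kappa(T)$ over all schemes with $e_X(T)\le\delta$. Let $K_X^{pw}(\delta)$ be the same infimum over pointwise schemes.

THEOREM 5.1. *Consider the obstacle problem of Section 4, with $n\in\{2,3\}$, and assume $(H_1)$ and $(H_2)$. As $\delta\to0$,*
$$K_V(\delta)\asymp K_H(\delta)\asymp\frac1\delta,\qquad K_V^{pw}(\delta)\asymp\frac1{\delta^2},\qquad K_H^{pw}(\delta)\asymp\frac{\log(1/\delta)}\delta.$$
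*The first order is attained by the relaxation $S_\alpha$, and the other two by the exponential penalty.*

*Proof -* For the upper bounds, use Theorem 3.1 with $\alpha=c\delta^2$, and Theorem 4.1 with $\mu=c\delta^2$ or $\mu=c\delta/\log(1/\delta)$. We now prove the lower bounds.

• *Arbitrary schemes.* In both norms, the accuracy gives $|j_T-g\circ S|\le C\delta$. For small $t>0$ we have $S(\bar u-t1_Q)=\bar y$. The function $w=S(\bar u+t1_Q)-\bar y$ satisfies $0\le w\le Ct$ in $\Omega$ and $-\Delta w\ge t$ in $Q$. By (5.1),
$$-\kappa(T)|Q|t^2\le j_T(\bar u+t1_Q)+j_T(\bar u-t1_Q)-2j_T(\bar u)\le-c_0t+Ct^2+C\delta.$$
Taking for $t$ a large fixed multiple of $\delta$ gives $\kappa(T)\ge c/\delta$.

• *Pointwise schemes with $e_V(T)\le\delta$.* Set $d=b_2/2$ and $s_*=\inf\{s:\gamma(s)\le2d\}$. By (5.2), $|s_*|\le C_1\delta$. Lemma 5.3, applied at $s_*+\delta^2$, gives a constant $N>1$ such that $s=s_*+N\delta^2$ satisfies
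$$\gamma(s)\le d,\qquad\gamma(s+\sigma)\le C(\delta^2/\sigma+\delta)\quad\forall\sigma>0.$$
With $\eta=(N+1)\delta^2$ we have $s-\eta<s_*$, so $\gamma(s-\eta)\ge2d$.

Take $\rho=M\delta^2$. By (5.4) and the Cauchy–Schwarz inequality,
$$I\le C\int_{Q\setminus E'}\Big(\frac{\delta^2}{\psi^2}+\frac\delta\psi\Big)\le C\big(M^{-1}+M^{-1/2}\big).$$
For a large constant $M$ we have both $I\le\varepsilon$ and $\eta\le\varepsilon^2\rho d$. Proposition 5.1 gives $\kappa(T)\ge c\delta^{-2}$.

• *Pointwise schemes with $e_H(T)\le\delta$.* Let $J=\lfloor\frac14\log_2(1/\delta)\rfloor$. For $0\le i\le J$ set
$$d_i=2^i\sqrt\delta\le\delta^{1/4},\qquad s_i=\inf\{s:\gamma(s)\le d_i\}.$$
The numbers $s_i$ are nonincreasing, and by (5.2) they lie in $[-C_1\delta,C_1\delta]$. So $s_i-s_{i+1}\le2C_1\delta/J$ for some $i<J$. We take
$$d=d_i,\qquad s=s_i+\frac{C_1\delta}J,\qquad\eta=\frac{4C_1\delta}J,\qquad\rho=\frac\eta{\varepsilon^2d}.$$
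Then $s>s_i$ and $s-\eta<s_{i+1}$, so $\gamma(s)\le d$ and $\gamma(s-\eta)\ge2d$.

Moreover $\rho\le C\sqrt\delta$ and $\delta/\rho\le CJ\delta^{1/4}\to0$. By (5.4), $s+\psi\ge C_1\delta$ on $Q\setminus E'$, so $\gamma(s+\psi)\le C_1\delta$ there. Thus $I\le C\delta/\rho\le\varepsilon$. Proposition 5.1 gives $\kappa(T)\ge c/\eta\ge c'\delta^{-1}\log(1/\delta)$. ■

## 6. Examples.

We first consider the tracking cost of [4, Section 6], with $A=-\Delta$. Take $f=0$ and $g(y)=\frac12\|y-z_d\|^2$, where $z_d\in L^2(\Omega)$ and $z_d\ge c_g>0$. Let $U_{ad}$ be an $L^2$-ball centered at $0$ or, if $n=3$, a box $\{|u|\le a\}$. Then $(H_1)$ and $(H_2)$ hold with $\bar u=0$, and the following statement applies.

COROLLARY 6.1. *Under the assumptions of Theorem 5.1, there are $c,C>0$ such that the following holds for small $\delta$ and $C\delta^{-1}\le\nu\le c\delta^{-2}$.*

*i. The relaxation with $\alpha=\delta^2$ has $e_V\le\delta$. Its optimal control is unique for every $u_d$, and is 2-Lipschitz in $u_d$.*

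*ii. Every pointwise scheme with $e_V\le\delta$ has at least two optimal controls for some $u_d$.*

*Proof -* Combine Proposition 2.1 with Theorems 3.1 and 5.1. ■

Our second example shows that it matters that [4] relaxes the *integral* of $y\xi$. The pointwise relaxation, modeled on Scholtes [16], is
$$P_\alpha(u)=\{\,y\in V\cap H^2_{loc} : y\ge0,\ \ \xi=-\Delta y-u-f\ge0,\ \ y\xi\le\alpha/|\Omega|\ \text{ a.e.}\,\}.$$

COROLLARY 6.2. *Under the assumptions of Theorem 5.1, suppose also that $g$ is nonincreasing, for instance $g(y)=-\int_\Omega y$. Then $S_\alpha$ and $P_\alpha$ both have $e_V\le\sqrt\alpha$, but for small $\alpha$*
$$\kappa(S_\alpha)\le C\alpha^{-1/2},\qquad\kappa(P_\alpha)\ge c\alpha^{-1}.$$

*Proof -* By the Brezis–Browder theorem, $P_\alpha(u)$ is contained in the set $S_\alpha(u)$ defined with $R=+\infty$. Theorem 3.1 gives the error estimates and the bound on $\kappa(S_\alpha)$.

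Let $\mu=\alpha/|\Omega|$. Consider the barrier $\gamma(s)=\mu/s$ for $s>0$, with $\gamma(s)=+\infty$ for $s\le0$. We check that it defines a pointwise scheme. Let $y_k\in H^2\cap V$ be the state for the Lipschitz function $\min(\gamma,k)$, with reaction $\xi_k$. Since $y_k\xi_k\le\mu$, the sequence $y_k$ is bounded in $V$. For $\theta\in C_c^\infty(\Omega)$, we test with $\theta^2\xi_k$ and use $\nabla y_k\cdot\nabla\xi_k\le0$. This bounds $\|\theta\xi_k\|$.

Along a subsequence, $y_k\to y$ weakly in $V$ and a.e., and then $\xi_k\to\gamma(y)$ a.e. By the local $L^2$ bound, $y>0$ a.e. and $\xi_k\rightharpoonup\xi=\mu/y$ in $L^2_{loc}$. Hence $y=T_\gamma(u)$ exists and belongs to $P_\alpha(u)$.

Let $y'\in P_\alpha(u)$, with reaction $\xi'$. On $\{y'>y\}$ we have $\xi'\le\mu/y'<\xi$. Testing with $(y'-y)_+$ gives $y'\le y$. As $g$ is nonincreasing, $j_{P_\alpha}=j_{T_\gamma}$. We conclude by Theorem 5.1 with $\delta=\sqrt\alpha$. ■

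## 7. Conclusion.

Under $(H_1)$ and $(H_2)$, the preference for relaxation expressed in [4] has a precise justification. The relaxed problem has the least possible order of nonconvexity for its accuracy, and no choice of penalty or barrier function $\gamma(y)$ matches it. The unavoidable loss is a factor $\delta^{-1}$ in the energy norm, and only a logarithm in $L^2$.

The quantity $\kappa$ is a worst case over the admissible controls, so our results do not predict the speed of an algorithm near a particular solution. The lower bounds do not cover penalties that depend explicitly on $x$ or on the control, nor box constraints in dimension two. State constraints enter only in the upper bounds, through a convex penalty in the cost.
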